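# Bias-Driven Theory Revision with an Optimal Guarantee on Radicality

Claude

*Autonomous unpublished manuscript*

## Abstract

Koppel, Feldman and Segre posed theory revision as the search for the least *radical* change to a propositional theory that classifies given exemplars correctly. Their convergence theorem guarantees correct classification for single-rooted, unambiguous theories, but it does not bound radicality. We give a deterministic polynomial-time algorithm that converges under weaker hypotheses and is within a factor $\mu(1+\ln m)^{2d-1}$ of the minimum radicality. Here $m$ is the number of exemplars, $d$ is the number of levels of clauses, and $\mu$ is the largest number of paths from the roots to a revisable element. For tree-like theories $\mu=1$, so at any given depth the factor does not depend on the size of the theory. We also prove that this factor is optimal up to a constant depending only on $d$, unless 3SAT has randomized subexponential-time algorithms.

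## 1. Introduction

An expert who supplies a rule base usually trusts some parts of it more than others. When the rules disagree with observed cases, a good repair should restore agreement while sparing the trusted parts. Koppel, Feldman and Segre (1994), henceforth KFS, made this precise by attaching a confidence to each element of a theory. The *radicality* of a revision is then the negative logarithm of its prior probability.

A small theory for approving loans shows why radicality is hard to control:

*approve ← solvent ∧ identified*
*solvent ← salaried ∧ tenured*
*solvent ← savings ∧ homeowner*

Suppose that only the literals *salaried*, *tenured* and *homeowner* may be revised, and that revising them adds 2, 2 and 3 to the radicality. We learn that

1. {*identified, savings, salaried*} should be approved,
2. {*identified, savings, tenured*} should be approved, and
3. {*identified, savings*} should be refused.

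The cheapest repair for the first case weakens *tenured*, and the cheapest for the second weakens *salaried*. The best repair for all three instead weakens *homeowner*. The exemplars must therefore be coordinated, and in a deep theory this is necessary at every level. We determine how well an efficient algorithm can do it.

### 1.1. Two Lines of Earlier Work

The first line guarantees correct classification. The main theorem of KFS (Theorem C2) says that their algorithm, PTR, ends with all exemplars correctly classified when the theory is single-rooted, unambiguous and consistent with the exemplars. Their evidence for low radicality is experimental. Argamon-Engelson and Koppel (1998) proved that deciding whether any repair exists is NP-complete, and gave a polynomial algorithm under a parity condition. They expressly leave optimality aside. Other theoretical work concerns the hardness of maximizing accuracy (Greiner, 1999) or revision by queries (Goldsmith et al., 2004).

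The second line concerns covering problems. Theories with one level of clauses give a case of monotone submodular cost allocation, which has a logarithmic approximation (Svitkina & Tardos, 2010; Chekuri & Ene, 2011). For deeper theories, taking one copy of the theory per exemplar gives a weighted instance of Minimum Monotone Satisfying Assignment. The algorithms of Chlamtáč, Makarychev and Vakilian (2023) for that problem have ratios polynomial in the circuit size, and polylogarithmic ratios are NP-hard to attain already for circuits of depth three (Dinur & Safra, 2004). That formulation loses the fact that all exemplars pass through the same theory. We know of no earlier polylogarithmic guarantee on radicality even for tree-like theories of depth two.

### 1.2. Fractional Theory Revision

Our algorithm, Fractional Theory Revision (FTR), first computes a fractional repair and then routes the exemplars from the roots to the elements that will be revised for them. It has four properties.

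1. It converges on every input covered by Theorem C2 of KFS, and on some theories with several roots or with ambiguous edges.
2. Its radicality is at most $\mu(1+\ln m)^{2d-1}$ times the minimum.
3. Its running time is polynomial, with an exponent independent of $d$ and $\mu$.
4. Under a standard complexity assumption, neither the exponent $2d-1$ nor the linear dependence on $\mu$ can be improved.

The graph representation and the idea of a numerical proof flow come from KFS. The rounding uses the greedy set cover argument (Chvátal, 1979), and at the lowest level it uses thresholds as in submodular cost allocation. Sources for the lower bound are given in Section 6.

Section 2 defines the problem. Sections 3 and 4 describe the two stages of FTR, Section 5 states its guarantee, and Section 6 states the matching lower bound. The proofs are in Appendices A and B, and Appendix C lists the notation.

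## 2. Representing the Problem

### 2.1. Theories as Graphs

A *theory* is an acyclic set of propositional clauses, with negation allowed in their bodies. A proposition heading no clause is *observable*. A head occurring in no body is a *root*. An *example* $E$ assigns truth values to the observables, and an *exemplar* is an example with a desired value $\Theta_i(E)$ for each root $r_i$. Throughout, $Z$ is a set of $m\ge1$ exemplars with distinct examples, and

$$H=1+\tfrac12+\dots+\tfrac1m\le 1+\ln m .$$

The *dt-graph* $\Delta$ has an edge from each proposition to each of its clauses, from each clause to each literal in its body, and from each negative literal to its proposition. An extra edge $e_{r_i}$ enters each root. We write $\mathrm{ch}(e)$ for the set of edges leaving the node that $e$ enters.

A *leaf edge* enters an observable and passes that observable's value. Every other edge passes the NAND of the values passed by its children. The edge $e_{r_i}$ then passes the truth value of $r_i$.

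### 2.2. Revisions and Their Costs

A *weighted dt-graph* $K=\langle\Delta,p\rangle$ gives each edge a confidence $p(e)\in(0,1]$. The edge is *open* if $p(e)<1$ and *closed* otherwise. As in KFS, an edge from a negative literal to an observable is closed.

A *revision* consists of a set $S$ of open edges and, for each $e\in S$, a set $D_e$ of examples on which $e$ is *disabled*. A disabled edge passes 1. This describes both operators of PTR: deletion disables an edge everywhere, and an appended subtree disables it on selected examples. The description by disabling sets is due to Argamon-Engelson and Koppel (1998). A revision is *adequate* if it classifies all of $Z$ correctly.

Any $D_e\subseteq Z$ can be implemented by a new proposition $l$, defined by one clause for each member of $D_e$. If $e$ enters a clause, add $\neg l$ to its body. Otherwise replace the occurrence of the literal that $e$ enters by its disjunction with $l$, using a fresh proposition.[^1]

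[^1]: A revision of an edge thus affects that edge alone, as in the convergence proof of KFS. To allow a shared proposition to be revised in all its occurrences at a single price, insert two one-child NAND nodes above it and make the last new edge open. Theorem 1 and its proof apply unchanged to this graph. The distinction does not affect our lower bounds, where only leaf edges are open.

The radicality of a revision is

$$\mathrm{Rad}(S)=-\sum_{e\notin S}\ln p(e)-\sum_{e\in S}\ln(1-p(e)).$$

Define the *cost* of an open edge by $c(e)=\max\{0,\ln\frac{p(e)}{1-p(e)}\}$, and let $c(S)=\sum_{e\in S}c(e)$. With $\mathrm{Rad}_0=-\sum_e\ln\max\{p(e),1-p(e)\}\ge0$, we have

$$\mathrm{Rad}(S)\ge \mathrm{Rad}_0+c(S), \tag{1}$$

and equality holds when $S$ contains every edge with $p(e)<1/2$. We assume that the costs are supplied as rational numbers. Otherwise they can be rounded, losing a factor arbitrarily close to 1.

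### 2.3. Hypotheses and Parameters

KFS put $u_E(e)=1-p(e)(1-E(P))$ for a leaf edge entering $P$, and $u_E(e)=1-p(e)\prod_{s\in\mathrm{ch}(e)}u_E(s)$ for other edges. They call $K$ *consistent* with $E$ if $u_E(e_{r_i})>0$ whenever $\Theta_i(E)=1$, and $u_E(e_{r_i})<1$ whenever $\Theta_i(E)=0$.

A *goal* $(e,b)$ asks that edge $e$ pass the bit $b$. Its *subgoals* are the pairs $(s,1-b)$ with $s\in\mathrm{ch}(e)$. The *goals of $E$* are the pairs $(e_{r_i},\Theta_i(E))$ and all their descendants under the subgoal relation.

> **Definition.** $K$ is *coherent* with $E$ if there is no open edge $e$ for which both $(e,0)$ and $(e,1)$ are goals of $E$.

This adapts the parity condition of Argamon-Engelson and Koppel to several roots. KFS call a graph *unambiguous* if, for each edge, all paths from a root to that edge have the same parity. A single-rooted, unambiguous graph is therefore coherent with every exemplar.

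The *depth* $d\ge1$ is the largest number of clause nodes on a path. The *multiplicity* $\mu(e)$ is the number of paths that start with a root edge and end with $e$. We let $\mu$ be its maximum over open edges, or 1 if there are none. A graph is *tree-like* if no edge has two parent edges, and then $\mu=1$. Observables may occur any number of times in a tree-like theory.

## 3. Finding Flawed Elements

### 3.1. The Flow of One Exemplar

A *fractional revision* gives each open edge a value $x_e\ge0$. For closed edges, both $x_e$ and $c(e)x_e$ are taken to be 0. We define a flow $\varphi_E(g)\in[0,\infty]$ for each goal $g$.

For a leaf edge entering $P$, put $\varphi_E(e,b)=\infty$ if $E(P)=b$. In the remaining cases put $\varphi_E(e,1)=x_e$ and $\varphi_E(e,0)=0$. For every other edge put

$$\varphi_E(e,1)=x_e+\sum_{s\in\mathrm{ch}(e)}\varphi_E(s,0),\qquad 
\varphi_E(e,0)=\min_{s\in\mathrm{ch}(e)}\varphi_E(s,1), \tag{2}$$

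where an empty minimum is $\infty$. On a tree this is the maximum-flow recursion for a series-parallel network. The exemplars then act like the scenarios of bulk-robust network design (Adjiashvili, Stiller & Zenklusen, 2015).

We call $x$ *feasible* if $\varphi_E(e_{r_i},\Theta_i(E))\ge1$ for all $E\in Z$ and all $i$.

### 3.2. Combining the Exemplars

An edge is *flat* if it enters a clause whose body contains only observables and their negations. The following factor anticipates the loss from dividing exemplars among the children of an edge:

$$\beta(e)=\begin{cases}1&\text{if }|\mathrm{ch}(e)|\le1,\\ H&\text{if }|\mathrm{ch}(e)|\ge2\text{ and all children are flat},\\ H^2&\text{otherwise.}\end{cases}$$

Each goal has a *budget*, which is a linear function of $x$:

$$A(e,1)=c(e)x_e+\beta(e)\sum_{s\in\mathrm{ch}(e)}A(s,0),\qquad A(e,0)=\sum_{s\in\mathrm{ch}(e)}A(s,1). \tag{3}$$

The first stage of FTR finds a feasible $x$ minimizing

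$$\Phi(x)=\sum_i\big(A(e_{r_i},0)+A(e_{r_i},1)\big).$$

This is a linear program of polynomial size. Whether a flow is infinite does not depend on $x$. Introduce a nonnegative variable for each finite flow, and bound it above by its leaf value, by the sum in (2), or by each finite term of the minimum in (2). By induction these variables never exceed the true flows, and the true flows satisfy the bounds. It remains only to require that the variables for the root goals be at least 1.

## 4. Revising the Flawed Edges

The second stage keeps $x$ fixed. For $t>0$, the *price* of a goal $g$ at threshold $t$ is $\mathrm{pr}_g(t)=A(g)/t$, with one exception. If $s$ is flat, then

$$\mathrm{pr}_{(s,0)}(t)=\sum_{f\in\mathrm{ch}(s):\ x_f\ge t}c(f).$$

Each goal $g$ collects a set $T_g$ of exemplars, initially empty. To *send* a set to $g$ means to add to $T_g$ those of its members whose flow at $g$ is finite.

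First send $\{E\in Z:\Theta_i(E)=b\}$ to $(e_{r_i},b)$, for each $i$ and $b$. Then visit each goal once, always before its subgoals. Skip $g$ if $T_g$ is empty. Otherwise let $\theta=\min_{E\in T_g}\varphi_E(g)$ and apply the first rule that fits.

**(R1)** If $g=(e,0)$, send $T_g$ to every subgoal.

**(R2)** If $g=(e,1)$, $x_e>0$ and $c(e)\theta\le A(g)$, put $e$ in $S$ with $D_e=T_g$.

**(R3)** If $g=(e,1)$ has exactly one subgoal, send $T_g$ to it.

**(R4)** Otherwise start with $T'=T_g$ and repeat the following until $T'$ is empty. Choose a subgoal $g'$ and a threshold $t>0$ such that

$$T'(g',t)=\{E\in T':\varphi_E(g')\ge t\}$$

is nonempty and $\mathrm{pr}_{g'}(t)/|T'(g',t)|$ is as small as possible. Send this set to $g'$ and remove it from $T'$.

Prices are nonincreasing in $t$, so (R4) need only try thresholds of the form $\varphi_E(g')$.

## 5. The FTR Algorithm

### 5.1. Control

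FTR solves the linear program of Section 3 and makes the pass of Section 4. Finally, it adds to $S$ every remaining edge with $p(e)<1/2$, with $D_e=\varnothing$. This last step changes neither the cost nor any classification, and it gives equality in (1).

> **Theorem 1 (Convergence with bounded radicality).** Let $K$ be consistent and coherent with every exemplar in $Z$. In deterministic polynomial time, FTR returns an adequate revision whose edge set $S$ satisfies
> $$c(S)\le H^{2d-1}\sum_{e\in S^*}\mu(e)\,c(e)$$
> for the edge set $S^*$ of every adequate revision. In particular,
> $$\mathrm{Rad}(S)\le\mu\,(1+\ln m)^{2d-1}\,\mathrm{Rad}(S^*).$$

The hypotheses of Theorem C2 of KFS imply those of Theorem 1. The first inequality also shows that only the multiplicities of the flawed edges matter. Extensive sharing elsewhere in the theory does no harm.

### 5.2. A Complete Example

In the loan theory, the third exemplar has infinite flow at its root goal. The first two impose

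$$x_{\textit{tenured}}+x_{\textit{homeowner}}\ge1,\qquad x_{\textit{salaried}}+x_{\textit{homeowner}}\ge1 .$$

The objective is $H(2x_{\textit{salaried}}+2x_{\textit{tenured}}+3x_{\textit{homeowner}})$. Its minimum has $x_{\textit{homeowner}}=1$ and the other values 0. Both exemplars travel to *solvent*, where (R4) sends them to the second clause. Rule (R2) then disables *homeowner* on these two examples. The third applicant is still refused, and the cost is the optimal 3.

## 6. Evaluating the Guarantee

An algorithm has *ratio* $\rho$ if, on consistent inputs, it returns an adequate revision of radicality at most $\rho$ times the minimum. A randomized algorithm must do so with probability at least $2/3$. Let $N$ denote the length of the input.

> **Theorem 2 (Optimality).** The following hold even for single-rooted, negation-free theories in which every exemplar asks that the root be true. They apply to deterministic and to randomized polynomial-time algorithms.
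>
> (a) Assume that, for some $\gamma>0$, 3SAT on formulas of size $N_0$ has no bounded-error algorithm running in time $2^{O(N_0^\gamma)}$. Then for each $d\ge1$ there is $c_d>0$ with the following property. For each fixed power of two $\mu$ (with $\mu=1$ if $d=1$), no algorithm has ratio $c_d\,\mu(\ln m)^{2d-1}$ for all large $m$ on theories of depth $d$ and multiplicity $\mu$.
>
> (b) Assume only that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, and fix $d\ge1$ and $0<\varepsilon<1$. No algorithm has ratio $(\log N)^{2d-1-\varepsilon}$ on tree-like theories of depth $d$.
>
> (c) Under the assumption of (b), no algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$ on tree-like theories of unrestricted depth.

Under the assumption of (a), the best ratios for tree-like theories of depths 1, 2 and 3 are thus $\Theta(\log m)$, $\Theta(\log^3m)$ and $\Theta(\log^5m)$. Each level after the first costs two logarithms. One is the usual loss in set cover. The other arises because exemplars may spread their flow over very different numbers of clauses. A single fractional revision serves all these scales together, while an actual revision may have to pay for each separately.

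The proof combines a recursive construction with a projection game. Its random colourings of labels follow the partition systems of Lund and Yannakakis (1994) and Feige (1998), whose work already gives logarithmic hardness at depth one. Halperin and Krauthgamer (2003) obtained a second logarithm from multiple scales for group Steiner trees. Turning an integrality gap into hardness is also a known strategy (for example, Raghavendra, 2008).

## 7. Conclusions

The convergence guarantee of KFS can be strengthened to a guarantee on the objective they proposed. Specifically:

1. FTR finds an adequate revision within a factor $\mu(1+\ln m)^{2d-1}$ of the minimum radicality.
2. At every fixed depth this factor is optimal up to a constant, under the assumption of Theorem 2(a).

Several questions remain.

*Speed.* FTR solves a linear program, whereas a cycle of PTR takes linear time. We have run no experiments, and we prove no upper bound on the radicality of PTR itself.

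*Very deep trees.* Theorem 2(c) does not determine the best ratio in terms of size alone.

*Size of the added clauses.* Radicality counts the places where a theory is revised. It would be useful to control the length of the added definitions as well.

## Appendix A: Proof of Convergence and of the Radicality Bound

The main step concerns the second stage of FTR.

> **Theorem A1 (Rounding).** If $x$ is feasible and $K$ is coherent with every exemplar, then the pass of Section 4 is well defined and yields an adequate revision with $c(S)\le\Phi(x)$.

We first derive Theorem 1 from it, using two lemmas.

**Lemma A1.** If $K$ is consistent with every exemplar, the indicator vector of the open edges is feasible. The indicator vector of the edge set $S^*$ of any adequate revision is also feasible.

**Proof.** For the first vector, we show from the leaves upward that $u_E(e)>0$ implies $\varphi_E(e,1)\ge1$, and that $u_E(e)<1$ implies $\varphi_E(e,0)\ge1$. If $u_E(e)>0$, then $e$ is open, or enters a true observable, or has a child $s$ with $u_E(s)<1$. If $u_E(e)<1$, then $e$ enters a false observable, or is a non-leaf edge all of whose children have $u_E(s)>0$. In each case the claim follows from the definition of flow and the induction hypothesis.

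For the second vector, we show in the same way that $\varphi_E(e,b)\ge1$ whenever $e$ passes $b$ on $E$ in the revised graph. An edge passing 1 belongs to $S^*$, or enters a true observable, or has a child passing 0. An edge passing 0 enters a false observable, or is a non-leaf edge all of whose children pass 1. □

**Lemma A2.** $\Phi(x)\le H^{2d-1}\sum_e\mu(e)c(e)x_e$.

**Proof.** Expand (3). The coefficient of $c(e)x_e$ in $\Phi$, for an open edge $e$, is a sum over the $\mu(e)$ paths $e_0,\dots,e_k=e$ that start with a root edge. Each path contributes the product of $\beta(e_i)$ over those $i<k$ for which $k-i$ is even.

A factor can exceed 1 only if $e_i$ enters a clause or a non-observable proposition. On the path these edges form at most $d$ consecutive pairs, each entering a proposition and then one of its clauses. By parity, each pair supplies at most one factor. With fewer than $d$ pairs, the product is at most $H^{2d-2}$.

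Suppose there are $d$ pairs. All clause edges below the proposition of the last pair are flat, since otherwise the depth would exceed $d$. So the edge entering that proposition has $\beta\le H$. The clause edge of the last pair supplies no factor: if it did, $e$ would lie two steps below it and would join a negative literal to an observable, and such an edge is closed. The product is therefore at most $H^{2(d-1)}H$. □

**Proof of Theorem 1.** By Lemma A1 the linear program is feasible. Its objective is nonnegative, so it has an optimum $x$. Theorem A1 gives an adequate revision, and the two lemmas give

$$c(S)\le\Phi(x)\le\Phi(\mathbf 1_{S^*})\le H^{2d-1}\sum_{e\in S^*}\mu(e)c(e).$$

Since (1) is an equality for $S$,

$$\mathrm{Rad}(S)\le\mathrm{Rad}_0+\mu H^{2d-1}c(S^*)\le\mu H^{2d-1}\mathrm{Rad}(S^*).$$

The coefficients of $\Phi$ are computed by (3) and have polynomial bit length, so $x$ is found in polynomial time. The pass visits each goal once, and each application of (R4) has at most $m$ iterations. □

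We turn to Theorem A1. For a flat edge $s$, (3) gives $A(s,0)=\sum_{f\in\mathrm{ch}(s)}c(f)x_f$. Hence

$$\mathrm{pr}_g(t)\le \frac{A(g)}{t}\ \text{ for every }g,\qquad \int_0^\infty\mathrm{pr}_{(s,0)}(t)\,dt=A(s,0)\ \text{ for flat }s. \tag{4}$$

Define the price of a set of exemplars at $g$ to be $\mathrm{pr}_g$ evaluated at the least flow of its members. The price is 0 if no member has finite flow. Since $\mathrm{pr}_g$ is nonincreasing, the price of a union is at most the sum of the prices of its parts.

**Lemma A3.** Suppose that $T_g$ is nonempty and all its members have positive, finite flow at $g$. Then the rule applied at $g$ is well defined and sends exemplars only to goals where their flow is positive. The cost incurred at $g$, plus the total price of the sets sent from $g$, is at most the price $\mathrm{pr}_g(\theta)$ of $T_g$.

**Proof.**

*Case 1: rule (R1).* Here $g=(e,0)$, and $e$ is not a leaf edge, because its flow would then be 0 or $\infty$. By (2), every member of $T_g$ has flow at least $\theta$ at every subgoal. If $e$ is not flat, the prices total at most $\sum_sA(s,1)/\theta=\mathrm{pr}_g(\theta)$.

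If $e$ is flat, every finite flow at a subgoal $(f,1)$ equals $x_f$. A subgoal that receives an exemplar therefore has $x_f\ge\theta$, and the price there is $c(f)x_f/x_f=c(f)$. These prices again total at most $\mathrm{pr}_g(\theta)$.

*Case 2: rule (R2).* The cost is $c(e)\le A(g)/\theta$, and nothing is sent.

*Case 3: rule (R3) or (R4).* Here $g=(e,1)$. Put

$$\theta'=\theta-x_e,\qquad A_\Sigma=\sum_{s\in\mathrm{ch}(e)}A(s,0),\qquad A'=\beta(e)A_\Sigma .$$

We claim that

$$\theta'>0\quad\text{and}\quad A'/\theta'\le A(g)/\theta. \tag{5}$$

This is immediate if $x_e=0$. If $x_e>0$, the failure of (R2) says that $c(e)\theta>c(e)x_e+A'$, that is, $c(e)\theta'>A'\ge0$. Then $\theta'>0$, and

$$A'\theta=A'\theta'+A'x_e\le(A'+c(e)x_e)\theta'=A(g)\theta' .$$

This proves (5). In particular $e$ has children, since otherwise $\theta=x_e$. The flows of each $E\in T_g$ at the subgoals are finite and sum to at least $\theta'$. Thus (R3) sends only exemplars of positive flow, and (R4) always has a choice available. By (5), it suffices to bound the total price by $A'/\theta'$. For (R3) this follows from (4).

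Consider an iteration of (R4), and let $\lambda$ be the minimum ratio. Fix a subgoal $g'$, and let $y_1\ge y_2\ge\cdots$ be the flows there of the members of $T'$. If $y_k>0$, then

$$\lambda k\le\mathrm{pr}_{g'}(y_k)\le A(g')/y_k .$$

So $\lambda y_k\le A(g')/k$ for every $k$, and $\lambda\sum_ky_k\le H A(g')$.

If $g'$ belongs to a flat edge, we can instead integrate the inequality $\lambda|T'(g',t)|\le\mathrm{pr}_{g'}(t)$ over $t>0$. By (4), this gives $\lambda\sum_ky_k\le A(g')$.

Summing over the subgoals, and using the second bound when all children are flat, we obtain

$$\lambda\,\theta'\,|T'|\le \frac{\beta(e)}{H}A_\Sigma=\frac{A'}{H}.$$

An iteration that removes $k$ exemplars therefore sends a set of price at most $\frac{k}{|T'|}\cdot\frac{A'}{H\theta'}$. Since $k/|T'|\le\sum_{i=|T'|-k+1}^{|T'|}1/i$, these fractions sum to at most $H$ over all iterations. The total price is at most $A'/\theta'$. □

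**Proof of Theorem A1.** The exemplars sent initially have flow at least 1. By induction along the order of visits, Lemma A3 applies at every goal with $T_g\ne\varnothing$.

*Cost.* The price of $T_g$ is at most the total price of the sets sent to $g$. By Lemma A3, the cost incurred at $g$ plus the price sent out of $g$ is at most the price sent into $g$. Sum over all goals. The sets sent between goals cancel, so $c(S)$ is at most the price of the initial sets. By (4) this is at most $\Phi(x)$.

*Adequacy.* Fix $E\in Z$, and note that $E$ is only ever sent to goals of $E$. We prove the following from the leaves upward: if $g=(e,b)$ is a goal of $E$, and either $E\in T_g$ or $\varphi_E(g)=\infty$, then $e$ passes $b$ on $E$ in the revised graph.

Let $b=0$. Then $e$ is not disabled on $E$, since otherwise $e$ would be open and $(e,1)$ would also be a goal of $E$, contrary to coherence. If $e$ is a leaf edge, the flow is positive, so its observable is false. Otherwise, by (R1) and (2), each subgoal either receives $E$ or has infinite flow for $E$. All children then pass 1, and $e$ passes 0.

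Let $b=1$, and assume that $e$ is not disabled on $E$, as otherwise we are done. If $\varphi_E(g)=\infty$, then $e$ enters a true observable or has a subgoal of infinite flow. If $E\in T_g$, then (R3) or (R4) placed $E$ in the set of some subgoal. In each case $e$ passes 1.

Every root goal of $E$ either receives $E$ or has infinite flow. Hence $E$ is classified correctly. □

## Appendix B: Proof of the Lower Bounds

A *projection game* has vertex sets $V$ and $U$, label sets $\Sigma$ and $\Sigma'$, and a nonempty multiset $I$ of constraints $(v,u,\pi)$ with $v\in V$, $u\in U$ and $\pi:\Sigma\to\Sigma'$. We discard isolated vertices. A labeling satisfies $(v,u,\pi)$ if $\pi$ maps the label of $v$ to the label of $u$. The *value* of the game is the largest fraction of constraints that a labeling satisfies.

We use two published reductions. Each maps a 3SAT formula of size $N_0$ to a game whose value is 1 if the formula is satisfiable and at most $\eta$ otherwise.

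**(G1)** (Arora et al., 1998; Raz, 1998.) For every $0<\eta\le1/2$ there is such a reduction whose running time and output size, including the label sets, are $N_0^{O(\log(1/\eta))}$.

**(G2)** (Moshkovitz & Raz, 2010; see also Moshkovitz, 2015, Theorem 2.1.) There is a constant $\alpha\ge1$ such that, for $N_0^{-1/\alpha}\le\eta\le1/2$, there is such a reduction with $|I|\le(N_0/\eta)^\alpha$ and $|\Sigma|,|\Sigma'|\le2^{\eta^{-\alpha}}$. Its running time is polynomial in these bounds.

Fix integers $d\ge1$ and $L\ge16$, and a power of two $\mu\le2^{L/2}$, with $\mu=1$ if $d=1$. Put

$$G=\frac{\mu L^{2d-1}}{4\cdot64^{d-1}},\qquad \eta=2^{-51Ld}.$$

> **Theorem B1 (Reduction).** From a projection game one can construct, in randomized time polynomial in $2^{Ld}$, $|I|$, $|\Sigma|$ and $|\Sigma'|$, a number $W$ and a revision problem of the kind in Theorem 2. The problem has depth $d$ and multiplicity $\mu$, is tree-like if $\mu=1$, and satisfies
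> $$4^L\le m\le 2^{O(Ld)}\,|I|\,\log(2|I||\Sigma|).$$
> (i) If the game has value 1, the problem is consistent and has an adequate revision of radicality at most $2W$.
>
> (ii) If the game has value at most $\eta$, then with probability at least $0.9$ every adequate revision has radicality greater than $GW/8$.

**Proof of Theorem 2.** Suppose an algorithm has ratio at most

$$G/16=\mu L^{2d-1}/64^d$$

on these problems. Apply (G1) or (G2), then Theorem B1, and run the algorithm for its allotted time. Accept if it returns an adequate revision of radicality at most $GW/8$. This decides 3SAT with bounded error. It remains to choose the parameters, for large $N_0$.

(a) We may assume $\gamma\le1$. Use (G2) with $L=\lfloor\gamma\log_2N_0/(51\alpha d)\rfloor$. Then $\eta^{-\alpha}\le N_0^\gamma$, so the whole procedure takes time $2^{O(N_0^\gamma)}$. Also $m\to\infty$ and $\ln m=O(\log N_0)$, with an absolute constant. Hence $G/16\ge c_d\,\mu(\ln m)^{2d-1}$ for some $c_d>0$ independent of $\mu$.

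(b) Use (G1) with $\mu=1$ and $L=\lceil(\log N_0)^C\rceil$, where $C$ is a constant. The procedure takes quasi-polynomial time, and $\log N=O(L^{1+1/C})$. If $C$ is large enough, then $G/16\ge(\log N)^{2d-1-\varepsilon}$.

(c) Use (G1) with $\mu=1$, $L=16$ and $d=\lceil(\log N_0)^C\rceil$. The time is again quasi-polynomial. Now $G/16=4^d/16$ and $\log N=O(d^{1+1/C})$. If $C$ is large enough, then $G/16\ge2^{(\log N)^{1-\varepsilon}}$. □

### B.1. A Circuit with Many Scales

Let $Q=4^{Ld}$, $M=2^{5L}$, $w=M-1$ and $\delta=4^{-L}$. We define monotone circuits $F_1,\dots,F_d$. A set of variables *satisfies* a circuit if making exactly those variables true makes the circuit true.

The circuit $F_1$ is an OR of $2Q$ variables. For $2\le h\le d$, let $\nu=\nu_h$ be $\mu$ if $h=d$, and 1 otherwise. Let $\mathbb F$ be the field with $M$ elements, and let $\tau$ be an additive homomorphism from $\mathbb F$ onto a group of order $M/\nu$. For each nonzero $i\in\mathbb F$ and each $y$ in that group, take a copy $F_{h-1}^{i,y}$ of $F_{h-1}$ on its own variables. Put

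$$F_h=\bigvee_{a\in\mathbb F}\ \bigwedge_{i\in\mathbb F\setminus\{0\}}F_{h-1}^{\,i,\tau(ia)} .$$

We call the $M$ conjunctions *terms*. There are $wM/\nu$ copies. Each term contains $w$ copies, and each copy occurs in $\nu$ terms. Distinct terms $a,a'$ share exactly $\nu-1$ copies, since $\tau(i(a-a'))=0$ has $\nu-1$ nonzero solutions $i$.

Let $n$ be the number of variables of $F_d$. Then $n\le2QM^{2(d-1)}\le2^{12Ld}$. Since $L\le 2^{L/4}$, we also have $G\le2^{Ld}$. Therefore

$$\eta\,G^2n^4\le1/4. \tag{6}$$

A *palette* for $F_h$ is a set of colours from $\{1,\dots,Q\}$ whose size is a positive multiple of $4^{Lh}$. Given a palette, we define a random partial colouring $\chi$ of the variables of $F_h$.

For $h=1$, assign the colours to distinct variables by a uniformly random injection.

For $h\ge2$, choose $j$ uniformly from $\{L+1,\dots,2L\}$ and split the palette into $2^j$ equal parts by a fixed rule. Assign the parts to distinct terms by a uniformly random injection, and call those terms *selected*. A copy that occurs in selected terms receives the union of their parts, which is a palette for $F_{h-1}$. Colour these copies recursively and independently, and leave all other copies uncoloured.

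**Lemma B1.** For every colour in the palette, the variables of that colour satisfy $F_h$.

**Proof.** This is clear for $h=1$. For $h\ge2$, the colour belongs to some selected term, and hence to the palette of every copy in that term. Apply induction. □

Put $G_1=L/4$ and $G_h=\nu_hL^2G_{h-1}/64$, so that $G_d=G$.

**Lemma B2.** Let the palette have size $q$, and let $R$ be a fixed set containing at most a fraction $G_h/q$ of the variables of $F_h$. With probability at least $\delta$, the coloured members of $R$ do not satisfy $F_h$.

**Proof.** We use the following estimate twice.

> (∗) If $L\le k\le X/2$, a uniformly random $k$-subset of an $X$-element set avoids any given subset of size at most $LX/(4k)$ with probability at least $2^{-L}$.

Indeed, each successive draw hits the given subset with conditional probability at most $L/(2k)\le1/2$, and $1-z\ge4^{-z}$ on $[0,1/2]$.

For $h=1$, apply (∗) with $X=2Q$ and $k=q$. Now let $h\ge2$.

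*Step 1: some scale has few heavy copies.* For a copy $C$, let $\rho_C$ be the fraction of its variables that lie in $R$. The average of $\rho_C$ is at most $G_h/q$. Call $C$ *$j$-heavy* if $\rho_C>2^jG_{h-1}/q$, and let $f_j$ be the fraction of copies that are $j$-heavy. Summing a geometric series gives

$$\sum_{j:\ C\text{ is }j\text{-heavy}}2^j\le 2\rho_C\,q/G_{h-1}.$$

Averaging over $C$ yields $\sum_{j=L+1}^{2L}2^jf_j\le\nu L^2/32$. We can therefore fix $j$ in this range such that, with $B=2^j$,

$$f_j\le\frac{\nu L}{32B}. \tag{7}$$

*Step 2: this scale has few heavy terms.* Call a term *heavy* if at least $w/2$ of its copies are $j$-heavy. Let $k=LM/(4B)$, which is an integer. Since $L\nu\le2^L\le B/2$, we have $k\nu\le M/8\le w/2$.

Suppose there were $k$ heavy terms. By inclusion–exclusion, they would contain at least

$$\frac{kw}{2}-\binom k2(\nu-1)\ge\frac{kw}{4}$$

distinct $j$-heavy copies. This would give $f_j\ge\frac{kw/4}{wM/\nu}=\frac{\nu L}{16B}$, contrary to (7). So fewer than $LM/(4B)$ terms are heavy.

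*Step 3: the circuit fails.* The colouring chooses our $j$ with probability $1/L$. Given this, (∗) shows that no selected term is heavy with probability at least $2^{-L}$. Condition on any such selection.

Every term shares at most $B\nu\le2^{5L/2}\le w/4$ copies with the selected terms other than itself. An unselected term therefore contains an uncoloured copy, and is false.

A selected term contains at least $w/4$ copies that are not $j$-heavy and occur in no other selected term. Each of them has a palette of size $q/B$ and satisfies $\rho_C\le G_{h-1}/(q/B)$. By induction, each is false with probability at least $\delta$, and these events are independent. The probability that some selected term is true is thus at most

$$Be^{-\delta w/4}\le4^L\exp(-2^{3L-3})\le1/2 .$$

Altogether, $F_h$ is false with probability at least $2^{-L}/(2L)\ge\delta$. □

### B.2. Proof of Theorem B1

*The theory.* Represent each OR gate of $F_d$ by a proposition and each term by a clause. For each copy of $F_1$, with proposition $P$, and for each of its variables $\ell$, introduce the clauses

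$$P\leftarrow o_{\ell,v,\sigma}\wedge z\qquad(v\in V,\ \sigma\in\Sigma),$$

where $z$ and the $o_{\ell,v,\sigma}$ are observables. Only the edges entering $z$ are open. We name them by the triples $(\ell,v,\sigma)$. There are $Y=n|V||\Sigma|$ of them. The theory is single-rooted and negation-free, has depth $d$ and multiplicity $\mu$, and is tree-like if $\mu=1$.

Give $(\ell,v,\sigma)$ the cost $c=Y\deg(v)$, that is, the confidence $1/(1+e^{-c})$. Put $W=Yn|I|$. Then $\mathrm{Rad}_0\le Ye^{-Y}\le W$.

*The exemplars.* A random exemplar is generated by three independent choices.

1. Draw a partial colouring $\chi$ of $F_d$ with palette $\{1,\dots,Q\}$.
2. Draw $u\in U$ with probability $\deg(u)/|I|$. For each variable $\ell$, independently draw a uniform constraint $(v_\ell,u,\pi_\ell)$ at $u$. Each of these constraints is marginally uniform in $I$.
3. Draw a uniformly random function $\xi:\Sigma'\to\{1,\dots,Q\}$.

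The observable $z$ is false. The observable $o_{\ell,v,\sigma}$ is true exactly when $v=v_\ell$, the variable $\ell$ is coloured, and $\chi(\ell)=\xi(\pi_\ell(\sigma))$. The desired value of the root is 1.

Let $Z$ consist of

$$m=\Big\lceil\frac4\delta\big(Gn|I|\ln(Y+1)+3\big)\Big\rceil$$

independent exemplars, made distinct by extra observables that occur in no clause. The stated bounds on $m$ and on the running time follow.

*Proof of (i).* Take a labeling $(\sigma_v),(\sigma'_u)$ that satisfies every constraint. Delete all edges $(\ell,v,\sigma_v)$. The cost is $Yn\sum_v\deg(v)=W$, so the radicality is at most $2W$.

In any exemplar, $\pi_\ell(\sigma_{v_\ell})=\sigma'_u$ for every $\ell$. Hence the clause $(\ell,v_\ell,\sigma_{v_\ell})$ fires for every variable $\ell$ of colour $\xi(\sigma'_u)$. By Lemma B1 the root is true, so the revision is adequate.

The problem is also consistent. By induction from the leaves, an edge that passes 1 after these deletions has $u_E>0$, and an edge that passes 0 has $u_E<1$.

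*Proof of (ii).* Fix a set $S$ of open edges with $c(S)\le GW/8$. Disabling an open edge can only help to derive the root. It therefore suffices to consider the revision that deletes all of $S$. We show that it misclassifies a random exemplar with probability at least $\delta/4$.

Define the lists $\Lambda_{\ell,v}=\{\sigma:(\ell,v,\sigma)\in S\}$ and their images $J_\ell=\pi_\ell(\Lambda_{\ell,v_\ell})$. Then

$$\mathbb E\sum_\ell|\Lambda_{\ell,v_\ell}|=\frac{c(S)}{Y|I|}\le \frac{Gn}{8}.$$

By Markov's inequality, this sum exceeds $Gn/2$ with probability at most $1/4$.

For $\ell\ne\ell'$, let $X_{\ell\ell'}$ be the event that $J_\ell\cap J_{\ell'}\ne\varnothing$ and both $\Lambda_{\ell,v_\ell}$ and $\Lambda_{\ell',v_{\ell'}}$ have at most $Gn$ members. To bound its probability, label the game at random as follows.

- Each $v\in V$ takes a uniform member of $\Lambda_{\ell,v}$.
- Each $u\in U$ takes a uniform constraint $(v',u,\pi')$ at $u$, and applies $\pi'$ to a uniform member of $\Lambda_{\ell',v'}$.

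All choices are independent, and an empty list yields an arbitrary label. The expected fraction of satisfied constraints is at least $\Pr[X_{\ell\ell'}]/(Gn)^2$. It is also at most $\eta$. By (6), the probability that some $X_{\ell\ell'}$ occurs is at most $\eta G^2n^4\le1/4$.

Thus, with probability at least $1/2$ over choice 2, the sets $J_\ell$ are pairwise disjoint and $\sum_\ell|J_\ell|\le Gn/2$. Fix such a choice. Extend $\chi$ to a total colouring $\bar\chi$ by giving colour 1 to the uncoloured variables, and put

$$R=\{\ell:\bar\chi(\ell)\in\xi(J_\ell)\}.$$

Given $\chi$, the events $\ell\in R$ are independent, because the sets $J_\ell$ are disjoint. Their probabilities are $1-(1-1/Q)^{|J_\ell|}$, whatever $\chi$ is. Consequently $R$ is independent of $\chi$.

Moreover, $\mathbb E|R|\le Gn/(2Q)$, so $|R|\le Gn/Q$ with probability at least $1/2$. Given any such $R$, Lemma B2 shows that its coloured members fail to satisfy $F_d$ with probability at least $\delta$. A clause $(\ell,v,\sigma)$ can fire only if $\ell$ is a coloured member of $R$. The root is therefore false with probability at least $\frac12\cdot\frac12\cdot\delta$, as claimed.

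Every open edge costs at least $Y$, so a set of cost at most $GW/8$ has at most $Gn|I|$ edges. There are at most $(Y+1)^{Gn|I|}$ such sets. The probability that any of them supports an adequate revision for $Z$ is at most

$$(Y+1)^{Gn|I|}\,e^{-\delta m/4}\le e^{-3}<0.1 .$$

Since radicality is at least cost, this proves (ii). □

## Appendix C: Guide to Notation

| Symbol | Meaning |
|---|---|
| $K=\langle\Delta,p\rangle$ | Weighted dt-graph |
| $Z$, $m$, $H$ | Exemplars, their number, and the $m$th harmonic number |
| $d$ | Largest number of clause nodes on a path |
| $\mu(e)$, $\mu$ | Number of root paths to $e$, and its maximum over open edges |
| $S$, $D_e$, $c(e)$ | Revised edges, the disabling set of $e$, and the cost of $e$ |
| $g=(e,b)$ | The goal that $e$ pass $b$ |
| $x$, $\varphi_E(g)$ | Fractional revision, and the flow of $E$ at $g$ |
| $\beta(e)$, $A(g)$, $\Phi$ | Loss factor, budget, and total budget at the roots |
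| $T_g$, $\mathrm{pr}_g$ | Exemplars collected at $g$, and the price function of $g$ |
| $F_h$, $L$, $G$ | Circuits, number of scales, and gap in the lower bound |
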